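# More Buyers, Fewer Samples: Tight Bounds for Learning a Competitive Equilibrium in Noisy Combinatorial Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the number of samples needed to learn one $\varepsilon$-approximate competitive equilibrium (CE) of a noisy combinatorial market with $n$ buyers and $m$ goods. A sample is one random draw of all buyers' valuations. We assume that values lie in $[0,1]$, that expected valuations are monotone, and that $\varepsilon$ is below an absolute constant. Areyan Viqueira, Cousins, and Greenwald showed that $O((m+\ln(n/\delta))/\varepsilon^2)$ samples suffice for failure probability $\delta$. We show that, with personalized bundle prices, the optimal bound has $m\ln\kappa/\kappa$ in place of $m$, where $\kappa=2+\varepsilon\min\{n,m\}$. When $n\ge m\ge 2/\varepsilon$, the term $m/\varepsilon^2$ thus becomes $\ln(\varepsilon m)/\varepsilon^3$. The algorithm prunes all large bundles before it draws a sample, and the matching lower bound holds even when every sampled market is unit-demand. The improvement disappears if individual rationality must hold exactly. For $n,m\ge6$ it also disappears if prices must be anonymous, even when the market has an exact CE in linear prices. Simple prices can therefore take exponentially more samples to learn than complex ones.

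## 1 Introduction

In a combinatorial market, indivisible goods such as spectrum licenses are sold to buyers whose value for one good depends on which others they obtain. A competitive equilibrium (CE) is an allocation, together with prices, from which neither the buyers nor the seller wish to deviate. In an $\varepsilon$-CE, a buyer may be able to gain up to $\varepsilon$ by deviating.

Areyan Viqueira, Cousins, and Greenwald [2] introduced *noisy* combinatorial markets. Values depend on a random condition, and a market maker who samples conditions seeks an equilibrium for the expected values. Their baseline algorithm estimates all $n2^m$ values, after which any CE of the empirical market is an $\varepsilon$-CE of the expected market. This takes $O((m+\ln(n/\delta))/\varepsilon^2)$ samples. They suggest that uniform convergence bounds can improve the dependence on $m$. They also propose pruning value queries, and leave the effect of nonlinear prices to future work.

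We ask how far the sample bound can be improved when the goal is a single $\varepsilon$-CE. Uniform approximation cannot improve it in the worst case, and neither can a sharper analysis of the empirical market's exact equilibria. Even so, the bound can be exponentially far from optimal. The table gives the optimal number of samples up to constant factors, omitting the term $\ln(n/\delta)/\varepsilon^2$ that is added in every row. It assumes values in $[0,1]$, monotone expected valuations, $n,m\ge 2$, $\delta\le 1/4$, and $\varepsilon$ below an absolute constant.

| Required $\varepsilon$-CE | Markets | Samples |
|---|---|---|
| Any | $\min\{n,m\}\le 2/\varepsilon$ | $m/\varepsilon^2$ |
| Any | $2/\varepsilon\le n\le m$ | $m\ln(\varepsilon n)/(n\varepsilon^3)$ |
| Any | $2/\varepsilon\le m\le n$ | $\ln(\varepsilon m)/\varepsilon^3$ |
| Exactly individually rational | all $n,m$ | $m/\varepsilon^2$ |
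| With anonymous prices | $n,m\ge 6$, and a linear-price CE exists | $m/\varepsilon^2$ |

The first four rows are cases of one formula (Theorem 1), which has a separate tolerance $\eta\le\varepsilon$ for violations of individual rationality.

The upper bound rests on a new pruning criterion. A seller who may overcharge every buyer slightly earns more by scattering a large bundle among many buyers than by selling it whole. Large bundles can therefore be priced at the maximum possible value and never queried. When $n\ge m$ and $\eta=\varepsilon$, only bundles of at most $2/\varepsilon$ goods survive, and monotonicity is not needed.

The lower bound must rule out every such use of the tolerance. We hide a partition of the goods in a noisy unit-demand market, and show that every approximate equilibrium recovers most of it. The same argument shows that our pruning is close to the best possible. For $n=m$ and small fixed $\varepsilon$, finding an $\varepsilon$-CE takes $m^{\Theta(1/\varepsilon)}$ value queries, with or without noise. With anonymous prices it takes $2^{\Omega(m)}$.

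All our bounds are worst-case and concern information. We make no claim about running time.

**Related Work.** The closest work is [2], whose model and solution concept we adopt. Its guarantee covers the whole set of CE, whereas ours covers one equilibrium. We know of no earlier lower bound in this model, and of no better upper bound for finding one equilibrium of a general market. Pruning has been developed further for simulation-based games [13].

Jha and Zick [10] and Lev et al. [11] learn equilibria of markets with budgets directly, from exact values of randomly drawn bundles, and measure loss on a fresh random bundle. The authors of [2] ask how direct learning compares with learning valuations in noisy markets. For worst-case sample complexity, our results give an answer: no learner beats, by more than a constant factor, one that estimates a fixed part of the valuations. Hsu et al. [8] and Dütting et al. [6] bound the samples needed to learn item prices for fresh buyers, which is a different goal.

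Nisan and Segal [14] show that efficient allocations and their supporting prices require exponential communication. This is consistent with our upper bound, because an $\varepsilon$-CE may lose $\varepsilon n$ in welfare. Duguet et al. [5] observe, for item prices and known valuations, that the best approximate equilibrium may have to sacrifice welfare.

We borrow several ideas. Prices equal to valuations support any efficient allocation [3]. A small slack per buyer is familiar from ascending auctions [4], and equilibria of optimistic estimates are used for matching markets in [9]. Hidden partitions underlie the welfare lower bounds of [12, 14], and our second-moment argument is standard for planted structures [1]. Section 4.4 uses the well-known market with one AND buyer and one OR buyer (see [7]).

## 2 Model

A *market* $M$ has goods $G=[m]$, buyers $N=[n]$, and valuations $v_i:2^G\to\mathbb R_+$ with $v_i(\emptyset)=0$. Throughout, $n,m\ge2$ and $\nu=\min\{n,m\}$. We write $x^+=\max\{x,0\}$. The market is *monotone* if $v_i(S)\le v_i(S')$ for all $i$ and all $S\subseteq S'$.

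An *allocation* $A=(A_1,\dots,A_n)$ is a list of disjoint bundles, and its *welfare* is $w(A)=\sum_i v_i(A_i)$. A *pricing* $P$ consists of one function $P_i:2^G\to\mathbb R_+$ per buyer. It is *anonymous* if these functions coincide, and *linear* if they coincide and are additive. An *outcome* is a pair $(A,P)$. Buyer $i$'s utility for $S$ is $u_i(S)=v_i(S)-P_i(S)$.

**Definition 1 (Approximate Competitive Equilibrium).** Let $0\le\eta\le\varepsilon$. An outcome $(A,P)$ is an *$(\varepsilon,\eta)$-CE* if:

- (UM) $u_i(A_i)\ge u_i(S)-\varepsilon$ for every buyer $i$ and bundle $S$;
- (IR) $u_i(A_i)\ge u_i(\emptyset)-\eta$ for every buyer $i$;
- (RM) $\sum_iP_i(A_i)\ge\sum_iP_i(B_i)$ for every allocation $B$.

When $\eta=\varepsilon$, IR follows from UM, and the outcome is an *$\varepsilon$-CE* in the sense of [2]. When $\eta=0$, individual rationality is exact. A *CE* is a $0$-CE. Every market has one: take a welfare-maximizing allocation and $P_i=v_i$.

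We will use the usual proof of the first welfare theorem, keeping track of which buyers are affected.

**Lemma 1 (Local First Welfare Theorem).** If $(A,P)$ is an $\varepsilon$-CE, then every allocation $B$ satisfies
$$w(B)-w(A)\;\le\sum_{i:\,B_i\ne A_i}\big(u_i(B_i)-u_i(A_i)\big)\;\le\;\varepsilon\,|\{i:B_i\neq A_i\}|.$$

*Proof.* The change in welfare is the change in the buyers' utilities plus the change in revenue. The latter is nonpositive by RM. The second inequality is UM. ∎

## 3 Learning Methodology

**Definition 2 (Noisy Market [2]).** A *noisy market* consists of a distribution over conditions $x$ and values $v_i(S,x)\in[0,1]$, with $v_i(\emptyset,x)=0$. Its *expected market* $M$ has valuations $v_i(S)=\mathbf E[v_i(S,x)]$. Given $t$ independent conditions $x_1,\dots,x_t$, called *samples*, the *empirical market* has valuations $\hat v_i(S)=\frac1t\sum_l v_i(S,x_l)$.

A *learner* is a possibly randomized rule that maps $t$ samples to an outcome. It may read any of the numbers $v_i(S,x_l)$, and each reading is a *value query*.

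**Definition 3 (Sample Complexity).** Let $t^*=t^*(n,m,\varepsilon,\eta,\delta)$ be the least $t$ for which some learner returns an $(\varepsilon,\eta)$-CE of $M$ with probability at least $1-\delta$, in every noisy market whose expected market $M$ is monotone.

Our bounds are expressed through the quantity
$$d=\frac{m\ln\kappa}{\kappa},\qquad\text{where }\kappa=2+\eta\nu .$$
We also fix the constant $C=30000$, which we have not optimized.

**Theorem 1 (Optimal Sample Complexity).** For $0<\varepsilon\le1/C$, $0\le\eta\le\varepsilon$, and $0<\delta\le1/4$,
$$t^*=\Theta\!\left(\frac{d+\ln(n/\delta)}{\varepsilon^2}\right),$$
where the implied constants are absolute.

The upper bound is Theorem 2, and the lower bound is Theorem 3.

### 3.1 Baseline Algorithm

By Hoeffding's inequality and a union bound, for any $K$ fixed bundles,
$$t=\left\lceil 8\varepsilon^{-2}\ln(2nK/\delta)\right\rceil \tag{1}$$
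samples give $|\hat v_i(S)-v_i(S)|\le\varepsilon/4$ for all buyers and all these bundles, with probability at least $1-\delta$.

The baseline of [2] takes $K=2^m$. Write $\mathcal{CE}_\xi$ for the set of $\xi$-CE. Theorem 1 of [2] states that if all values of two markets $M$ and $\hat M$ differ by at most $\xi$, then
$$\mathcal{CE}_0(M)\subseteq\mathcal{CE}_{2\xi}(\hat M)\subseteq\mathcal{CE}_{4\xi}(M). \tag{2}$$
So, with probability at least $1-\delta$, every $\varepsilon/2$-CE of the empirical market is an $\varepsilon$-CE of $M$.

### 3.2 Pruning Algorithm

Let $0<\varepsilon\le1$. Define a quota $b$ and a size limit $s$ by
$$b=\lceil m/n\rceil,\qquad s=\min\{m,\lfloor 2b/\eta\rfloor\},$$
with $s=m$ if $\eta=0$. Note that $b\le s$. A bundle is *small* if it has at most $s$ goods, and *large* otherwise. A market is *$b$-monotone* if $v_i(S)\le v_i(S')$ whenever $S\subseteq S'$ and $|S'|\le b$. If $n\ge m$, then $b=1$ and every market is $b$-monotone.

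> **Algorithm 1: Elicitation with Size Pruning (ESP)**
>
> 1. Let $K$ be the number of small bundles. Draw $t$ samples as in (1), and compute $\hat v_i(S)$ for small $S$ only.
> 2. Form the lower estimates
> $$\ell_i(S)=\begin{cases}\max_{R\subseteq S}\,(\hat v_i(R)-\varepsilon/4)^+ & \text{if } |S|\le b,\\ (\hat v_i(S)-\varepsilon/4)^+&\text{if } b<|S|\le s.\end{cases}$$
> 3. Form the *surrogate market* $M'$ with valuations
> $$v_i'(S)=\begin{cases}\ell_i(S)+\dfrac{\eta}{2b}\min\{|S|,b\}&\text{if $S$ is small},\\ 1&\text{if $S$ is large.}\end{cases}$$
> 4. Return any CE of $M'$.

The surrogate is optimistic about the bundles that were never queried. It also adds a bonus for each of a buyer's first $b$ goods. The next lemma shows that the bonus outweighs the optimism.

**Lemma 2 (Pruning Criterion).** Whatever the estimates $\hat v_i$ are, no welfare-maximizing allocation of $M'$ contains a large bundle.

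*Proof.* Suppose that an allocation gives some buyer a large bundle $S$. Then $s<m$, so $\eta>0$ and $|S|>2b/\eta$. Take $S$ away, which lowers the welfare in $M'$ by $1$.

Now hand out the goods of $S$ one at a time, each to a buyer who currently holds fewer than $b$ goods. Such a buyer always exists, because fewer than $m\le nb$ goods are allocated at that moment. The recipient ends the step with at most $b$ goods, and $\ell_i$ is monotone on bundles of that size. Each step therefore adds at least $\eta/(2b)$ to the welfare. The net change is at least $|S|\eta/(2b)-1>0$. ∎

**Lemma 3 (Surrogate Equilibria).** Let $M$ be $b$-monotone with values in $[0,1]$. If $|\hat v_i(S)-v_i(S)|\le\varepsilon/4$ for all $i$ and all small $S$, then every CE of $M'$ is an $(\varepsilon,\eta)$-CE of $M$.

*Proof.* For small $S$ we have $v_i(S)-\varepsilon/2\le\ell_i(S)\le v_i(S)$, where the second inequality uses $b$-monotonicity if $|S|\le b$. Hence $v'_i(\emptyset)=0$, and
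$$v_i'(S)\ge v_i(S)-\varepsilon/2\ \text{ for all }S,\qquad v_i'(S)\le v_i(S)+\eta/2\ \text{ for small }S.$$

Let $(A,P)$ be a CE of $M'$. RM does not involve valuations, so it holds in $M$. By Lemma 1, $A$ maximizes welfare in $M'$, and by Lemma 2 every $A_i$ is small. For every bundle $S$,
$$v_i(A_i)-P_i(A_i)\;\ge\; v_i'(A_i)-P_i(A_i)-\eta/2\;\ge\; v_i'(S)-P_i(S)-\eta/2 .$$
Taking $S=\emptyset$ gives IR. For general $S$, the right side is at least $v_i(S)-P_i(S)-\varepsilon/2-\eta/2$, which gives UM. ∎

**Theorem 2 (ESP Guarantees).** Let $0<\varepsilon\le1$, $0\le\eta\le\varepsilon$, and $0<\delta<1$. If the expected market is $b$-monotone, then ESP returns an $(\varepsilon,\eta)$-CE of it with probability at least $1-\delta$. ESP uses
$$t\le\left\lceil 8\varepsilon^{-2}\big(6d+\ln(2n/\delta)\big)\right\rceil$$
samples and at most $ne^{6d}\,t$ value queries.

*Proof.* Correctness follows from (1) and Lemma 3. It remains to show that $\ln K\le 6d$. Put $y=\eta\nu$.

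If $y\le4$, then $2\le\kappa\le6$, so $d\ge m/4$ and $\ln K\le m\ln2\le6d$.

If $y>4$, then $b\le2m/\nu$ gives $s\le4m/y<m$. The standard bound $\sum_{j\le z}\binom mj\le(em/z)^z$, valid for $1\le z\le m$, yields
$$\ln K\le\frac{4m}{y}\ln\frac{ey}{4}\le\frac{6m}{\kappa}\ln\kappa,$$
since $ey/4\le\kappa\le3y/2$. ∎

## 4 Lower Bounds

We first show that ESP uses an optimal number of samples, and a nearly optimal number of value queries. We then show that its guarantee fails for anonymous prices, and that monotonicity cannot be dropped when goods far outnumber buyers.

### 4.1 Setup

Each construction hides a random parameter $\theta$, drawn from a finite set, that any approximate equilibrium must largely reveal. The next two lemmas are routine, and their proofs are in the Appendix.

**Lemma 4 (Second-Moment Bound).** Suppose that, given $\theta$, a sample has density $L_\theta$ with respect to a fixed law $\mathbb P_0$, and that $\mathbf E_0[L_\theta^2]\le e^{\lambda}$ for all $\theta$. Suppose that each $\theta$ has a set of *acceptable* outcomes, and that every fixed outcome is acceptable with probability at most $q$ over $\theta$. If a learner with $t$ samples returns an acceptable outcome with probability at least $3/4$, then
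$$\lambda t\ge\ln(1/q)-\ln(16/9).$$

A valuation is *binary unit-demand* if it has the form $S\mapsto\mathbf 1[S\cap X\ne\emptyset]$ for some, possibly empty, set $X$ of goods. We call a noisy market binary unit-demand if every $v_i(\cdot,x)$ is. Its expected market is then monotone, though not in general unit-demand.

**Lemma 5 (One Valuable Good).** Let $0<\varepsilon\le1/12$ and $0<\delta\le1/4$. Returning an $\varepsilon$-CE with probability at least $1-\delta$ requires $\Omega(\ln(n/\delta)/\varepsilon^2)$ samples. This holds even for binary unit-demand noisy markets whose expected market has a CE in linear prices.

### 4.2 Unit-demand Markets

Fix $0<\varepsilon\le1/C$ and $0\le\eta\le\varepsilon$, and put
$$k=\max\{2,\lceil C\eta\nu\rceil\},\qquad r=\lfloor m/k\rfloor,\qquad\gamma=24\varepsilon .$$
Then $k\le\nu$ and $r\ge m/(2k)$. Also $k\le C\kappa$ and $\kappa\le2k\le k^2$. Therefore
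$$r\ln k\ge\frac{d}{4C}. \tag{3}$$

Buyers $1,\dots,k$ are *active*. The others are *idle*, and value every bundle at zero. Arrange a set $G_0$ of $rk$ goods in $r$ rows of $k$. Independently in each row, match the goods to the active buyers by a uniformly random bijection. Let $T_i$ be the set of $r$ goods matched to buyer $i$. The partition $T=(T_1,\dots,T_k)$ of $G_0$ is the hidden parameter.

Define the normalized size and overlap of a bundle by
$$\alpha(S)=|S\cap G_0|/r,\qquad\omega_i(S)=|S\cap T_i|/r .$$
The active buyers will have valuations of the form
$$v_i(S)=1-e^{-\alpha(S)}\big(1-\gamma g_i(S)\big),\qquad\text{where }\omega_i(S)\le g_i(S)\le1,\quad g_i(\emptyset)=0. \tag{4}$$

Knowing $T$ is worth at most $\gamma k$ in welfare, which can be far less than the idle buyers' total tolerance. Comparing an equilibrium with the optimal allocation is therefore not enough. We use that comparison only to control bundle sizes, and then make a second comparison that leaves the idle buyers untouched.

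**Lemma 6 (Equilibria Reveal the Partition).** Let $(A,P)$ be an $\varepsilon$-CE of a market of the form (4), in which the idle buyers satisfy IR with tolerance $\eta$. Then $\sum_{i\le k}g_i(A_i)\ge3k/4$.

*Proof.* All sums are over active buyers. Write $\alpha_i=\alpha(A_i)$ and $a_i=(1-\alpha_i)^+$. The bundles are disjoint, so $\sum(1-\alpha_i)\ge0$.

*Step 1: the bundles are nearly balanced.* Let $B$ give $T_i$ to each active buyer and nothing to the idle buyers. At most $\nu$ idle buyers hold goods in $A$, so Lemma 1 gives
$$w(B)-w(A)\le\varepsilon k+\eta\nu\le2k/C .$$
On the other hand, $\alpha(T_i)=g_i(T_i)=1$ and $g_i(A_i)\le1$. Using $e^x-1\ge x+(x^+)^2/2$, we obtain
$$w(B)-w(A)\ge\frac{1-\gamma}{e}\sum\big(e^{1-\alpha_i}-1\big)\ge\frac{1-\gamma}{2e}\sum a_i^2\ge\frac16\sum a_i^2 .$$
Thus $\sum a_i^2\le12k/C=k/2500$, and Cauchy–Schwarz gives $\sum a_i\le k/50$. The sums $\sum(1-\alpha_i)$ and $\sum(\alpha_i-1)^+$ are nonnegative and add up to $\sum a_i$. So each of them is also at most $k/50$.

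*Step 2: the active buyers trade among themselves.* Let $U$ be the set of goods of $G_0$ held by active buyers in $A$, and let $\mu_i=|T_i\setminus U|/r$. Then $\sum\mu_i=\sum(1-\alpha_i)\le k/50$.

Define an allocation $B'$ as follows. Idle buyers keep their bundles. Each active buyer $i$ gives up $A_i$ and receives $\min\{\alpha_ir,|T_i\cap U|\}$ goods from $T_i\cap U$. The rest of $U$ is then dealt out so that $i$ holds exactly $\alpha_ir$ goods. This is possible because the $T_i$ are disjoint and $\sum\alpha_ir=|U|$. We have $\alpha(B'_i)=\alpha_i$ and
$$g_i(B'_i)\ge\min\{\alpha_i,1-\mu_i\}\ge1-a_i-\mu_i .$$
At most $k$ bundles change, so Lemma 1 gives
$$\gamma\sum e^{-\alpha_i}\big(g_i(B'_i)-g_i(A_i)\big)\le\varepsilon k .$$
With $z_i=1-g_i(A_i)\in[0,1]$, it follows that
$$\sum e^{-\alpha_i}z_i\le\frac{\varepsilon k}{\gamma}+\sum(a_i+\mu_i)\le\frac k{24}+\frac k{25}.$$
Finally, $e^{1-\alpha_i}\ge1-(\alpha_i-1)^+$ implies $z_i\le e^{1-\alpha_i}z_i+(\alpha_i-1)^+$. Hence
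$$\sum z_i\le e\left(\frac k{24}+\frac k{25}\right)+\frac k{50}<\frac k4 . \qquad∎$$

Overlaps this large are unlikely to occur by chance.

**Lemma 7 (Chance Overlaps).** There is an absolute constant $c_0>0$ such that, over the choice of $T$:

(a) every fixed allocation $A$ satisfies $\Pr\big[\sum_{i\le k}\omega_i(A_i)\ge3k/4\big]\le k^{-c_0kr}$;

(b) every fixed active buyer $i$ and bundle $S$ satisfy $\Pr\big[\omega_i(S)>0.6\,\alpha(S)+0.1\big]\le k^{-c_0r}$.

The proof is in the Appendix.

**Theorem 3 (Sample Lower Bound).** Let $0<\varepsilon\le1/C$, $0\le\eta\le\varepsilon$, and $0<\delta\le1/4$. A learner that returns an $(\varepsilon,\eta)$-CE with probability at least $1-\delta$ in every binary unit-demand noisy market needs $\Omega\big((d+\ln(n/\delta))/\varepsilon^2\big)$ samples.

*Proof.* A condition is a list $x=(X_1,\dots,X_k)$ of subsets of $G_0$, and active buyer $i$ has $v_i(S,x)=\mathbf 1[S\cap X_i\ne\emptyset]$. Under the reference law $\mathbb P_0$, each good of $G_0$ belongs to each $X_i$ independently with probability $p=1-e^{-1/r}$.

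Given $T$, a condition is drawn in two stages. First draw it from $\mathbb P_0$. Then, independently for each active $i$, with probability $\gamma$ insert a uniformly random good of $T_i$ into $X_i$. A bundle $S$ misses $X_i$ with probability $e^{-\alpha(S)}(1-\gamma\omega_i(S))$. So the expected market has the form (4) with $g_i=\omega_i$.

Inserting a fixed good $j$ into $X_i$ gives a law with density $\mathbf 1[j\in X_i]/p$. A sample therefore has density
$$L_T=\prod_{i\le k}\left(1-\gamma+\gamma\,\frac{|X_i\cap T_i|}{pr}\right).$$
Under $\mathbb P_0$ the factors are independent. Each has mean $1$ and variance
$$\gamma^2\,\frac{1-p}{pr}=\frac{\gamma^2}{r(e^{1/r}-1)}\le\gamma^2 .$$
Hence $\mathbf E_0[L_T^2]\le e^{\gamma^2k}$.

Call an outcome acceptable if $\sum_{i\le k}\omega_i(A_i)\ge3k/4$. Every $(\varepsilon,\eta)$-CE is acceptable by Lemma 6. Lemmas 4 and 7(a) give $\gamma^2kt\ge c_0kr\ln k-\ln(16/9)$. Dividing by $k$ and using (3),
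$$576\,\varepsilon^2t+1\ge\frac{c_0d}{4C}.$$
Lemma 5 gives $\varepsilon^2t=\Omega(\ln(n/\delta))$. In particular $\varepsilon^2t=\Omega(1)$, which absorbs the additive $1$ above. The two bounds together prove the theorem. ∎

This completes the proof of Theorem 1. The same construction shows that the baseline cannot be improved by better analysis, however many buyers there are.

**Corollary 1 (Limits of the Baseline).** Let $0<\varepsilon\le1/C$. In the worst case over binary unit-demand noisy markets, each of the following tasks needs $\Omega(m/\varepsilon^2)$ samples to succeed with probability $3/4$:

(a) estimating all expected values to within $\varepsilon/4$, by any method;

(b) selecting, by any rule, an exact CE of the empirical market that is an $\varepsilon$-CE of the expected market.

*Proof.* Take $\eta=0$, so that $d=(m\ln2)/2$. For (a), Lemma 3 turns the estimates into an $(\varepsilon,0)$-CE, and Theorem 3 applies. For (b), the idle buyers' empirical and expected valuations coincide, so these buyers satisfy IR exactly. Lemma 6 needs IR only for idle buyers, so the proof of Theorem 3 applies unchanged. ∎

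### 4.3 Value Queries

ESP queries at most $e^{6d}$ bundles per buyer. An adaptive pruning rule can improve at most the constant in this exponent, even when there is no noise.

**Theorem 4 (Limits of Pruning).** There are absolute constants $c,\varepsilon_1,m_1>0$ such that the following holds for $m\ge m_1$, $0<\varepsilon\le\varepsilon_1$, and $0\le\eta\le\varepsilon$. Suppose that an adaptive randomized algorithm makes at most $Q$ exact value queries, and returns an $(\varepsilon,\eta)$-CE with probability at least $3/4$ in every monotone market with values in $[0,1]$. Then $Q\ge e^{cd}$.

*Proof.* Take $\varepsilon_1\le1/C$ and keep the notation of Section 4.2. Let $\tau(S)=0.6\,\alpha(S)+0.1$. In (4), set $g_i(S)=0$ if $\alpha(S)=0$, and otherwise
$$g_i(S)=\min\{1,\max\{\omega_i(S),\tau(S)\}\}.$$
Both $\alpha$ and $g_i$ are monotone, so this defines a monotone market $M_T$ with values in $[0,1]$. Let $M_0$ be the monotone market given by the same formulas with $\omega_i$ replaced by zero. It does not depend on $T$.

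Call a pair $(i,S)$ *revealing* if $i$ is active and $\omega_i(S)>\tau(S)$. The markets $M_T$ and $M_0$ agree on all other pairs. Every allocation has $\sum_{i\le k}\tau(A_i)\le0.7k$. By Lemma 6, every $(\varepsilon,\eta)$-CE of $M_T$ therefore contains a revealing pair $(i,A_i)$.

Fix the algorithm's random bits and run it on $M_0$. Its queries and its output bundles for active buyers form at most $Q+k$ pairs, which do not depend on $T$. If none of them is revealing, then the run on $M_T$ is identical, and it fails. Averaging over the random bits and using Lemma 7(b), we get
$$(Q+k)\,k^{-c_0r}\ge3/4 .$$

Since $k\le2+C\varepsilon m$, we have $r\ge1/(4/m+2C\varepsilon)$. Choose $m_1$ and $\varepsilon_1$ so that this forces $c_0r\ge4$. Then $W=k^{c_0r/2}$ satisfies $W\ge k^2\ge4$, and $Q\ge\frac34W^2-k\ge W$. By (3), $W\ge e^{c_0d/(8C)}$. ∎

For $n=m$, fixed $\eta=\varepsilon\le\varepsilon_1$, and large $m$, we have $d=\Theta(\varepsilon^{-1}\ln m)$. At constant $\delta$, Theorems 2 and 4 then show that $m^{\Theta(1/\varepsilon)}$ value queries are necessary and sufficient.

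### 4.4 Anonymous Prices

ESP may return personalized prices. We now show that this is unavoidable. The construction uses complements to force every anonymous equilibrium to allocate large bundles.

**Theorem 5 (Anonymous Prices).** Let $n,m\ge6$, $0<\varepsilon<1/12$, and $0<\delta\le1/4$. Consider noisy markets whose expected market is monotone and has a CE in linear prices. The number of samples needed to return an $\varepsilon$-CE with anonymous prices, with probability at least $1-\delta$, is
$$\Theta\!\left(\frac{m+\ln(n/\delta)}{\varepsilon^2}\right).$$
The same holds if the returned prices must be linear. Without noise, either task needs $\Omega(2^{m/2})$ value queries.

*Proof.* For the upper bound, run the baseline. By (2) with $\xi=\varepsilon/4$, the empirical market has an $\varepsilon/2$-CE in linear prices, and any such outcome is an $\varepsilon$-CE of $M$. Linear prices are anonymous, so it remains to prove the lower bounds for anonymous prices. Lemma 5 supplies the term $\ln(n/\delta)/\varepsilon^2$.

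*The market.* In this proof, let $r=\lfloor(m-4)/2\rfloor$ and $\gamma=3\varepsilon$. There are four special goods $f_1,f_1',f_2,f_2'$ and a set $Z$ of $2r$ further goods. Any remaining good is worthless. The hidden parameter is a uniformly random $r$-subset $T$ of $Z$. For $j=1,2$ there are three buyers:

- *OR buyer $j$* has value $1/2$ for any bundle containing $f_j$ or $f_j'$.
- *AND buyer $j$* has value $3/4$ for any bundle containing both $f_j$ and $f_j'$.
- *Bulk buyer $j$* has value $1/2$ for any bundle $S$ with $f_j\in S$ and $|S\cap Z|\ge r$. For bulk buyer $1$ only, this value rises to $1/2+\gamma$ if, in addition, $S\cap Z=T$ or $|S\cap Z|>r$.

All other values are zero, including those of the remaining $n-6$ buyers. This market is monotone.

It also has a CE in linear prices. Price each special good at $3/8$ and all other goods at zero. Give $f'_j$ to OR buyer $j$, give $\{f_1\}\cup T$ to bulk buyer $1$, and give $\{f_2\}\cup(Z\setminus T)$ to bulk buyer $2$. Every buyer maximizes utility, and every good with a positive price is sold.

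*Both bulk buyers are served.* Let $(A,P)$ be an $\varepsilon$-CE with a common price function $P$, and suppose that bulk buyer $j$ obtains value zero.

Suppose first that AND buyer $j$ does not hold both $f_j$ and $f_j'$. Move both goods to that buyer. At most three bundles change. The AND buyer gains $3/4$, the OR buyer loses at most $1/2$, and no one else loses value. Lemma 1 gives $1/4\le3\varepsilon$, which is false.

So AND buyer $j$ holds a bundle $S\supseteq\{f_j,f_j'\}$, and OR buyer $j$ holds a bundle $R$ that is worthless to both of them. UM for the OR buyer gives
$$P(R\cup\{f_j\})\ge P(R)+\tfrac12-\varepsilon,\qquad P(S\setminus\{f_j\})\ge P(R)+\tfrac12-\varepsilon .$$
UM for the AND buyer gives $P(S)\le P(R)+\frac34+\varepsilon$. Moving $f_j$ from the AND buyer to the OR buyer then raises revenue by
$$P(R\cup\{f_j\})+P(S\setminus\{f_j\})-P(R)-P(S)\ge\tfrac14-3\varepsilon>0,$$
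which contradicts RM.

*The allocation reveals $T$.* Both bulk buyers obtain positive value, so each holds exactly $r$ goods of $Z$. If bulk buyer $1$'s share were not $T$, then redividing $Z$ would change two bundles and add $\gamma>2\varepsilon$ to the welfare, contradicting Lemma 1. A fixed outcome is thus an anonymous $\varepsilon$-CE with probability at most $q=1/\binom{2r}{r}\le2^{-r}$ over $T$.

*Samples.* Let a condition consist of independent bits $x_R$, one for each $r$-subset $R$ of $Z$. The bit $x_T$ has mean $1/2+\gamma$, and the others have mean $1/2$. Bulk buyer $1$ has conditional value $x_{S\cap Z}$ when $f_1\in S$ and $|S\cap Z|=r$. All other values are noiseless. With respect to fair bits, the density of a sample has second moment $1+4\gamma^2$. Lemma 4 gives
$$4\gamma^2t\ge r\ln2-\ln(16/9)\ge(r\ln2)/6,$$
so $t=\Omega(m/\varepsilon^2)$.

*Queries.* The answer to an exact query about $S$ depends on $T$ only through whether $S\cap Z=T$. Fix the random bits of an algorithm that makes at most $Q$ queries, and answer as though this equality never holds. The queries and the output name at most $Q+1$ subsets of $Z$, and the algorithm fails unless $T$ is one of them. Hence $Q+1\ge\frac34\cdot2^r$, which gives $Q=\Omega(2^{m/2})$. ∎

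For $n=m$ and fixed small $\varepsilon$ and $\delta$, the markets of Theorem 5 therefore need $\Theta(m)$ samples with anonymous prices, but only $\Theta(\ln m)$ with personalized prices (Theorem 2 and Lemma 5).

### 4.5 Non-monotone Valuations

Theorem 2 needs no monotonicity when $n\ge m$. When $n\le m/2$, dropping monotonicity makes the baseline optimal, by Lemma 5 and the following bound.

**Proposition 1 (Non-monotone Markets).** Let $n\le m$ and $0<\varepsilon\le1/C$. Returning an $\varepsilon$-CE with probability at least $3/4$ in every noisy market, monotone or not, requires $\Omega((m-n+2)/\varepsilon^2)$ samples.

*Proof.* Start from any two-buyer noisy market on $m-n+2$ goods. Add $n-2$ new goods, to which the two buyers are indifferent. For each new good $j$, add a buyer with value $1$ for exactly $\{j\}$ and value zero for every other bundle.

In an $\varepsilon$-CE, that buyer holds exactly $\{j\}$. Otherwise, replacing its bundle by $\{j\}$ and removing $j$ from any other holder would add at least $1$ to the welfare and change at most two bundles, contradicting Lemma 1.

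Now delete the new buyers and goods. UM is preserved. So is RM, because every allocation of the original market extends to the larger one by giving the new buyers their singletons. A learner for the larger market thus yields a learner for the original market. Theorem 3, with two buyers and $\eta=\varepsilon$, gives the bound. ∎

## 5 Conclusion and Future Directions

For monotone expected valuations with values in $[0,1]$ and small $\varepsilon$, we have found the worst-case sample complexity of learning one approximate CE. It is governed by $\eta\min\{n,m\}$, which bounds the total amount by which the buyers may be overcharged. While this total is at most a constant, the baseline rate of [2] is optimal. Beyond that point, the dependence on $m$ shrinks almost in inverse proportion to the total, and pruning by bundle size attains the optimal rate. In general markets the gain requires personalized prices.

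Two questions remain. Our lower bound for anonymous prices uses complements, and we do not know whether it holds for submodular markets that have a CE in linear prices. We also do not know whether Theorem 4 extends from value queries to demand queries or to general communication.

## References

[1] L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi. On combinatorial testing problems. *Annals of Statistics* 38, 2010.

[2] E. Areyan Viqueira, C. Cousins, and A. Greenwald. Learning competitive equilibria in noisy combinatorial markets. arXiv:2101.09551, 2021. Extended abstract in *AAMAS*, 2021.

[3] S. Bikhchandani and J. M. Ostroy. The package assignment model. *Journal of Economic Theory* 107, 2002.

[4] G. Demange, D. Gale, and M. Sotomayor. Multi-item auctions. *Journal of Political Economy* 94, 1986.

[5] A. Duguet, T. Harks, M. Schmidt, and J. Schwarz. Minimal regret Walrasian equilibria for combinatorial markets. arXiv:2511.09021, 2025.

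[6] P. Dütting, T. Kesselheim, B. Lucier, R. Reiffenhäuser, and S. Singla. Online combinatorial allocations and auctions with few samples. arXiv:2409.11091, 2024.

[7] A. Hassidim, H. Kaplan, Y. Mansour, and N. Nisan. Non-price equilibria in markets of discrete goods. *EC*, 2011.

[8] J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra. Do prices coordinate markets? *STOC*, 2016.

[9] M. Jagadeesan, A. Wei, Y. Wang, M. I. Jordan, and J. Steinhardt. Learning equilibria in matching markets from bandit feedback. *NeurIPS*, 2021.

[10] T. Jha and Y. Zick. A learning framework for distribution-based game-theoretic solution concepts. *EC*, 2020.

[11] O. Lev, N. Patel, V. Viswanathan, and Y. Zick. The price is (probably) right: Learning market equilibria from samples. *AAMAS*, 2021.

[12] V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *EC*, 2008.

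[13] B. Mishra, C. Cousins, and A. Greenwald. Regret pruning for learning equilibria in simulation-based games. arXiv:2211.16670, 2022.

[14] N. Nisan and I. Segal. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory* 129, 2006.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix

### Deferred Proofs

*Proof of Lemma 4.* Draw $\theta$ from its distribution and, independently, draw $x_1,\dots,x_t$ from $\mathbb P_0$. Let $E$ be the event that the learner's output on these samples is acceptable for $\theta$. The output is independent of $\theta$, so $\Pr[E]\le q$. The learner's success probability on the true samples equals $\mathbf E\big[\mathbf 1_E\prod_lL_\theta(x_l)\big]$. By Cauchy–Schwarz, this is at most $\sqrt{qe^{\lambda t}}$. Hence $qe^{\lambda t}\ge9/16$. ∎

*Proof of Lemma 5.* Let $\gamma=3\varepsilon\le1/4$, and let $\theta$ be a uniformly random buyer. A condition $x$ consists of independent bits $x(1),\dots,x(n)$. The bit $x(\theta)$ has mean $1/2+\gamma$, and the others have mean $1/2$. Set $v_i(S,x)=x(i)\,\mathbf 1[1\in S]$. Giving good $1$ to $\theta$ at price $1/2$, with all other goods free, is a CE in linear prices.

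Every $\varepsilon$-CE gives good $1$ to $\theta$. Otherwise, moving that good to $\theta$ would change at most two bundles and add at least $\gamma>2\varepsilon$ to the welfare, contradicting Lemma 1. With respect to fair bits, the density of a sample has second moment $1+4\gamma^2$. Lemma 4 with $q=1/n$ gives
$$4\gamma^2t\ge\ln n-\ln(16/9)\ge(\ln n)/6 .$$

For the dependence on $\delta$, we use the Bretagnolle–Huber inequality [15, Chapter 2]. It states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for any two laws and any event $E$. Apply it to the laws of the learner's run under $\theta=1$ and $\theta=2$, with $E$ the event that buyer $1$ does not receive good $1$. The left side is at most $2\delta$, and the divergence is
$$t\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le8\gamma^2t .$$
So $8\gamma^2t\ge\ln(1/(4\delta))$. The lemma follows because $\ln(n/\delta)\le3\ln n+\ln(1/(4\delta))$. ∎

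*Proof of Lemma 7.* Let $\varphi(z)=\ln z-1+1/z$, which is positive and increasing for $z>1$. The ratio $\varphi(0.6k)/\ln k$ is positive for every integer $k\ge2$ and tends to $1$. So there is an absolute $c_0>0$ such that $\varphi(0.6k)\ge10c_0\ln k$ for all $k\ge2$.

Suppose that $\mu>0$ and that a random variable $Y$ satisfies $\mathbf E[z^Y]\le e^{\mu(z-1)}$ for all $z\ge1$. Markov's inequality with $z=y/\mu$ gives
$$\Pr[Y\ge y]\le e^{-y\varphi(y/\mu)}\qquad\text{for }y\ge\mu. \tag{5}$$

(a) Fix a row. Let $h_i$ be the number of its goods in $A_i$, so that $\sum_{i\le k}h_i\le k$. Let $J$ be the number of active buyers $i$ whose matched good in this row lies in $A_i$. Since the $A_i$ are disjoint, for $0\le j\le k$ we have
$$\mathbf E\binom Jj=\frac{(k-j)!}{k!}\sum_{I\subseteq[k],\,|I|=j}\ \prod_{i\in I}h_i\;\le\;\frac{(k-j)!}{k!}\binom kj\left(\frac1k\sum_{i\le k}h_i\right)^{j}\le\frac1{j!},$$
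where the first inequality is Maclaurin's. Hence $\mathbf E[z^J]=\sum_j(z-1)^j\,\mathbf E\binom Jj\le e^{z-1}$ for $z\ge1$. The rows are independent, so (5) applies to $Y=\sum_{i\le k}|A_i\cap T_i|$ with $\mu=r$. Taking $y=3kr/4$ bounds the probability by $e^{-(3kr/4)\varphi(3k/4)}\le k^{-c_0kr}$.

(b) If $\alpha(S)=0$, the event is empty. Otherwise, $Y=|S\cap T_i|$ is a sum of $r$ independent indicators, one per row, with total mean $\mu=\alpha(S)r/k$. So (5) applies. Take $y=(0.6\,\alpha(S)+0.1)\,r$. Then $y\ge r/10$ and $y/\mu\ge0.6k$, and the probability is at most $e^{-(r/10)\varphi(0.6k)}\le k^{-c_0r}$. ∎
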